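# Half-Bit Secrecy Against a Noiseless Eavesdropper Forces Lattice Structure in Near-Capacity Codes of Rate Above One Bit

Claude

*Autonomous unpublished manuscript*

*Abstract*— Two transmitters that share a lattice can hide most of each message from an eavesdropper who hears the sum of their signals. We prove an inverse theorem for this effect. Take any two Gaussian channel codes of length $n$, with deterministic encoders and signal-to-noise ratio above 3. Suppose that their gaps to capacity and error probabilities are at most $\epsilon\ge1/n$, and that the noiseless sum leaks at most $1/2+\epsilon$ bits per channel use about one message. Then both codes lie in a single lattice, up to $O(\epsilon^{1/100}n\log^5n)$ bits. To the same accuracy, this lattice is good for Gaussian noise and has the Erez–Zamir covolume. The error is $o(n)$ whenever $\epsilon=o(\log^{-500}n)$. Conversely, near-capacity codes with this structure leak only about half a bit. We apply the result to symmetric interference channels with very strong or strictly weak interference.

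## I. INTRODUCTION

Algebraic codes can outperform independently drawn codebooks in networks [2], [3], and secrecy problems give some of the clearest examples [4], [5]. Agrawal and Vishwanath [1] studied a Gaussian interference channel whose eavesdropper hears the sum of the inputs. For very strong and for weak interference, they showed that a shared lattice codebook reaches the sum capacity while leaking at most one bit per channel use, even to a noiseless eavesdropper. They also argued that structure is needed, because typical random codebooks fail.

Such a comparison concerns two particular constructions. It leaves open whether a third construction, unrelated to lattices, does equally well. We answer this question at the smallest possible leakage, which turns out to be half a bit. At signal-to-noise ratio above 3, *every* pair of deterministic codes that approaches capacity and this leakage faster than a fixed power of $1/\log n$ is a pair of lattice codes, up to $o(n)$ bits. To our knowledge, no earlier result derives a lattice from the performance of an arbitrary Gaussian network code.

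The closest earlier results come from additive combinatorics. Tao [6] proved that adding two i.i.d. variables of large entropy in a torsion-free group gains at least half a bit, asymptotically; see [7] for unequal laws. Stability estimates are known for log-concave laws on $\mathbb Z$ [8] and in $\mathbb Z^d$ [9], where the lattice is given in advance. Meyer's theorem [10] describes approximate lattices qualitatively in a fixed dimension. Gowers, Green, Manners and Tao [11] proved the polynomial Freiman–Ruzsa conjecture in characteristic two. In general abelian groups, Raghavan [12] describes sets of doubling $K$ with a loss of $O(\log K\log\log K)$ bits.

Our codes have entropic doubling $2^{n/2}$, so the last bound loses order $n\log n$ bits, more than the whole message. Even the conjectured polynomial bound would lose order $n$ bits. We need a loss that depends on the *excess* over $n/2$, and we need a discrete subgroup of $\mathbb R^n$ of the correct density.

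Section II gives the model and Section III the results. Section IV shows that half-bit leakage makes longer sums of codewords capacity-achieving as well. Section V extracts a large set whose polynomially long sums remain decodable, and Section VI builds the lattice from it. Section VII proves the converse, and Section VIII concludes.

## II. SYSTEM MODEL

Logarithms are to base two. We write $G_t$ for an $\mathcal N(0,tI_n)$ vector independent of everything else, and $G=G_1$. The centred Euclidean ball of radius $r$ is $\mathcal B(r)$. Implied constants depend only on the channel parameters. For a lattice $\Lambda$, $h(G\bmod\Lambda)$ is differential entropy on $\mathbb R^n/\Lambda$ with respect to Lebesgue measure.

The channel of [1] is
$$Y_1=X_1+aX_2+N_1,\qquad Y_2=X_2+aX_1+N_2,\qquad Z=b(X_1+X_2)+N_e,$$
where $N_1,N_2$ have unit variance. The messages $W_1,W_2$ are independent and uniform. The codeword $X_i\in\mathbb R^n$ is a function of $W_i$ and satisfies $|X_i|^2\le nP$. As in [1], secrecy must hold for every gain $b$ and every eavesdropper noise level, including zero. The *leakage* is therefore
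$$\tfrac1nI(W_1;X_1+X_2)=\tfrac1nI(X_1;X_1+X_2).$$
Put $C=\frac12\log(1+P)$ and $\sigma^2=P/(1+P)$.

*Definition 1:* A finitely supported random vector $X$ with $|X|^2\le nP$ is *$\epsilon$-good* if
$$I(X;X+G)\ge n(C-\epsilon),\qquad H(X\mid X+G)\le\epsilon n .$$

By Fano's inequality, a code with rate at least $C-\epsilon$ and error probability at most $\epsilon$ is $O(\epsilon)$-good, for $1/n\le\epsilon\le1/2$.

*Definition 2:* $(X_1,X_2)$ is a *$\delta$-lattice pair* if some full-rank lattice $\Lambda\subset\mathbb R^n$ satisfies
$$H(X_i\bmod\Lambda)\le\delta n,\qquad i=1,2,\tag{1}$$
$$h(\sigma G)-\delta n\le h(\sigma G\bmod\Lambda)\le\log\operatorname{covol}\Lambda\le h(\sigma G)+\delta n.\tag{2}$$

Condition (1) says that $\delta n$ bits determine the coset of a codeword. In particular, one coset carries probability at least $2^{-\delta n}$. By itself this says little, since every rational codebook lies in a fine enough lattice. Condition (2) says that $\Lambda$ is decodable, up to $\delta n$ bits, in noise of variance $\sigma^2$. It also says that an average coset has $2^{n(C\pm\delta)+O(\log n)}$ points in the power ball. These are the parameters of the coding lattice of Erez and Zamir [13].

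## III. MAIN RESULTS

*Theorem 1:* For every $P>3$ there is a constant $K$ with the following property. Let $n\ge2$, $\epsilon\ge1/n$ and
$$\delta=K\epsilon^{1/100}\log^5n\le1 .$$
If $X_1,X_2$ are independent and $\epsilon$-good, and their leakage is at most $1/2+\epsilon$, then they form a $\delta$-lattice pair.

*Theorem 2:* Let $P>3$ and $\epsilon,\delta\le1$. If independent $\epsilon$-good vectors form a $\delta$-lattice pair, their leakage is at most $1/2+3\delta+O(\sqrt\epsilon)$.

Call a sequence negligible if it decays faster than every power of $1/\log n$. For $P>3$ and negligible $\epsilon$, the theorems give an equivalence: the leakage exceeds half a bit by a negligible amount if and only if the codes form a $\delta$-lattice pair with negligible $\delta$. The condition $P>3$ means $C>1$, which is the range where the one-bit guarantee of [1] has content.

*Corollary 1:* Put $N_a=1$ if $a^2\ge1+P$, and $N_a=1+a^2P$ if $0<|a|(1+a^2P)<1/2$. Assume that one of these cases holds and that $P/N_a>3$. Consider a code for the interference channel with error probability at most $\epsilon\ge1/n$, sum rate at least $\log(1+P/N_a)-\epsilon$, and leakage at most $1/2+\epsilon$. Then $(X_1,X_2)/\sqrt{N_a}$ is a $\delta$-lattice pair for the power $P/N_a$, provided $n\ge2$ and $\delta=K(a,P)\epsilon^{1/200}\log^5n\le1$.

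In both cases, $\log(1+P/N_a)$ is the sum capacity without secrecy [14], [15].

We begin with some tools. Translations change none of the entropies above, so from now on $X_1,X_2$ are centred. Then $\mathbb E|X_i|^2\le nP$ and $|X_i|\le2\sqrt{nP}$.

Let $A$ and $R$ be tuples of scalar linear combinations of Gaussian noise vectors and independent copies of $X_1,X_2$. A subscript $\gamma$ marks the *Gaussian model*, in which each copy is replaced by an $\mathcal N(0,PI_n)$ vector. Let $\mathcal D(A\mid R)$ be the divergence of the true conditional law of $A$ from its Gaussian counterpart, averaged over the true law of $R$. It obeys the chain rule, and data processing in $A$.

The negative logarithm of a Gaussian conditional density is a constant plus a nonnegative quadratic form. The mean of that form is affine and nondecreasing in each $\mathbb E|X_i|^2$. Hence
$$h(A\mid R)=h_\gamma(A\mid R)-\mathcal D(A\mid R)-\xi,\qquad\xi\ge0.\tag{3}$$
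If the $X_i$ are $\epsilon$-good, then $\mathbb E|X_i|^2\ge nP-O(\epsilon n)$. So $\xi=O(l\epsilon n)$ when $A$ consists of $l$ vectors. Also $\mathcal D(X_i+G)\le\epsilon n$.

The first lemma uses the Wasserstein continuity argument of Polyanskiy and Wu [16].

*Lemma 1:* Let $A$ be finitely supported with $|A|\le\beta\sqrt n$, $\beta\ge1$. Suppose that the law of $V$ given $A$ has average divergence at most $\eta n$ from the law of $G_t$, where $t$, $1/t$ and $\eta$ are $O(1)$. Then
$$|I(A;A+V)-I(A;A+G_t)|=O(\beta\sqrt\eta\,n).$$

Proof: Talagrand's inequality [17] bounds the squared quadratic Wasserstein distance to the law of $G_t$ by $2t$ times the divergence in nats. Applied conditionally on $A$, it gives a coupling with $\mathbb E|V-G_t|^2=O(\eta n)$ and $G_t$ independent of $A$.

Let $f$ be the density of $A+G_t$. By data processing, $h(A+V)$ is within $\eta n$ of $-\mathbb E\log f(A+V)$. Moreover
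$$\nabla\ln f(y)=\big(\mathbb E[A\mid A+G_t=y]-y\big)/t$$
has norm $O(|y|+\beta\sqrt n)$. Cauchy–Schwarz gives $|h(A+V)-h(A+G_t)|=O(\beta\sqrt\eta\,n)$. The same argument with the density of $G_t$ gives $|h(V\mid A)-h(G_t)|=O(\sqrt\eta\,n)$. ∎

The second is a known Gaussian Brascamp–Lieb inequality; compare [18].

*Lemma 2:* Let $\gamma$ be a Gaussian law on $(\mathbb R^n)^l$ with covariance $\Sigma\otimes I_n$, where $\Sigma$ has condition number $\kappa$. For every finite mixture $p$ of nondegenerate Gaussians,
$$D(p\|\gamma)\le\kappa\sum_i\big[D(p\|\gamma)-D(p_{-i}\|\gamma_{-i})\big].$$
Here $-i$ omits the $i$th vector, so each bracket is a conditional divergence.

Proof: Change coordinates so that $\gamma$ is standard. Omitting vector $i$ becomes the projection $\Pi_i=(I-u_iu_i^T)\otimes I_n$, where $u_i$ is the unit vector along $\Sigma^{-1/2}e_i$. We have $\sum_iu_iu_i^T\succeq I/\kappa$.

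In nats, $D(p\|\gamma)$ is the integral of $\mathbb E|\psi|^2$ along the Ornstein–Uhlenbeck flow, where $\psi$ is the score relative to $\gamma$. The relative score of the projected law is a conditional expectation of $\Pi_i\psi$. So bracket $i$ is at least the integral of $\mathbb E|(I-\Pi_i)\psi|^2$. Now sum over $i$. ∎

We next deduce Corollary 1 from Theorem 1.

### A. Very Strong Interference

The output $Y_i$ is a degraded version of $X_i+N_i$. Fano's inequality gives $H(W_i\mid X_i+N_i)=O(\epsilon n)$ and $R_i\le C+O(\epsilon)$. The sum-rate assumption then gives $R_i\ge C-O(\epsilon)$. Both codewords are $O(\epsilon)$-good, and Theorem 1 applies.

### B. Weak Interference

We use the genie of [15]. Give receiver $i$ the signal $V_i=aX_i+M_i$. Here $M_i$ is white and jointly Gaussian with $N_i$, with variance $v=2a^2N_a^2<1/2$ and covariance $aN_a$ with $N_i$ in each coordinate. Fano's inequality gives
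$$n(R_1+R_2)-O(\epsilon n)\le\sum_i\big[h(aX_i+G_v)-h(aX_i+G_{1/2})+h(Y_i\mid V_i)-h(G_v)\big].$$
The right side is $\sum_iI(X_i;Y_i,V_i)$. In the Gaussian model it equals $n\log(1+P/N_a)$, since there $X_i-Y_i-V_i$ is a Markov chain.

Write $D_t=\mathcal D(aX_i+G_t)$. The term $\xi$ in (3) for $aX_i+G_t$ is nonincreasing in $t$. Thus (3) gives $D_v-D_{1/2}=O(\epsilon n)$ for each user. Entropy decay along the Ornstein–Uhlenbeck flow gives
$$D_{1/2}\le\frac{a^2P+v}{a^2P+1/2}D_v .$$
Hence $D_1\le D_v=O(\epsilon n)$.

Lemma 1 now gives $I(X_i;X_i+G_{N_a})\ge nR_i-O(\sqrt\epsilon\,n)$. As in Subsection A, both vectors $X_i/\sqrt{N_a}$ are $O(\sqrt\epsilon)$-good for the power $P/N_a$. This proves Corollary 1.

## IV. SUMS OF CODEWORDS ACHIEVE CAPACITY

Sections IV–VI assume the hypotheses of Theorem 1. By taking $K$ large, we may assume that $n$ is large and $\epsilon^{1/100}\log^5n$ is small. Put $S=X_1+X_2$ and $t_*=P/(P-1)$.

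*Lemma 3:* $\mathcal D(X_i+G_{t_*}\mid S)=O(\sqrt\epsilon\,n)$ for $i=1,2$.

Proof: We have
$$S/P+(1-1/P)(X_1+G_{t_*})=X_1+V,$$
where $PV$ is distributed as $X_2+G_{P(P-1)}$. This is a degraded version of $X_2+G$, so $\mathcal D(V)\le\epsilon n$. In the Gaussian model $V$ has unit variance. Lemma 1 therefore gives
$$H(X_1\mid S,X_1+G_{t_*})\le H(X_1\mid X_1+V)=O(\sqrt\epsilon\,n).$$
Also $I_\gamma(X_1;X_1+G_{t_*}\mid S)=\frac n2\log(1+\frac P{2t_*})=n(C-\frac12)$. By (3),
$$H(X_1\mid S)\le n(C-\tfrac12)-\mathcal D(X_1+G_{t_*}\mid S)+O(\sqrt\epsilon\,n).\tag{4}$$
The hypotheses give $H(X_1\mid S)\ge n(C-\frac12-2\epsilon)$, which proves the case $i=1$. The case $i=2$ is the same statement, since $X_2=S-X_1$. ∎

Inequality (4) does not use the leakage assumption. It shows that the leakage is always at least $1/2-O(\sqrt\epsilon)$, so Theorem 1 describes the extremal codes.

Let $S_l$ be the sum of $l$ independent vectors that are alternately copies of $X_1$ and $X_2$.

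*Proposition 1:* If $l\ge2$ and $l^3\epsilon^{1/4}\le1$, then
$$H(S_l)=\tfrac n2\log\big(l(1+P)\big)+O(l^3\epsilon^{1/4}n),\qquad H(S_l\mid S_l+\sigma G)=O(l^3\epsilon^{1/4}n).$$

Proof: Let $\mathbf S=(S_1,\dots,S_l)$ be the partial sums, and put $\eta=l^3\sqrt\epsilon$. Matrices below act on the index $1,\dots,l$. In the Gaussian model $\mathbf S$ has covariance $PQ^{-1}$, where $Q$ is the form $\sum_i(s_i-s_{i-1})^2$ with $s_0=0$. It satisfies $\det Q=1$ and $l^{-2}I\preceq Q\preceq4I$.

Since $P>3$, the matrix $J=\sigma^{-2}I-Q/P$ is positive definite. Let $\mathbf N$ be independent Gaussian noise of covariance $J^{-1}$, and set
$$\mathbf O=\mathbf S+\mathbf N,\qquad\hat{\mathbf S}=\sigma^2J\mathbf O.$$
In the Gaussian model, $\mathbf S-\hat{\mathbf S}$ is independent of $\mathbf O$ and has covariance $\sigma^2I$. The covariance $PQ^{-1}-\sigma^2I$ of $\hat{\mathbf S}$ has condition number $O(l^2)$.

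Given $\mathbf S_{-i}$, observing $\mathbf O$ amounts to observing $\mathbf N_{-i}$ and $S_i+G_{1/J_{ii}}$, with independent noises. For $i<l$ we have $1/J_{ii}=t_*$, and $\mathbf S_{-i}$ reveals the $i$th and $(i+1)$st summands only through their sum. For $i=l$ we have $J_{ll}=1$. Lemma 3 and goodness thus give $\mathcal D(\mathbf O\mid\mathbf S_{-i})=O(\sqrt\epsilon\,n)$ for all $i$.

In the Gaussian model, $\hat S_i$ is independent of $\mathbf S_{-i}$ given $\hat{\mathbf S}_{-i}$. Convexity and the chain rule give
$$\mathcal D(\hat S_i\mid\hat{\mathbf S}_{-i})\le\mathcal D(\hat S_i\mid\hat{\mathbf S}_{-i},\mathbf S_{-i})\le\mathcal D(\mathbf O\mid\mathbf S_{-i}).\tag{5}$$
By Lemma 2, $\mathcal D(\mathbf O)=O(\eta n)$.

Repeat this argument for $\hat{\mathbf S}_{<l}$, conditionally on $(S_l,O_l)$. Under this conditioning, $\hat{\mathbf S}_{<l}$ determines $\mathbf O$. Its Gaussian covariance is $PQ_{<l}^{-1}-\sigma^2I$, where $Q_{<l}$ is the principal submatrix, and this again has condition number $O(l^2)$. In the Gaussian model $\mathbf S_{<l}-\hat{\mathbf S}_{<l}$ is independent of $(\mathbf O,S_l)$, so the conditional form of (5) holds for $i<l$. Since $\mathcal D(O_l\mid S_l)=0$, we get $\mathcal D(\mathbf O\mid S_l)=O(\eta n)$.

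By (3), $I(\mathbf S;\mathbf O)$ and $I(S_l;\mathbf O)$ are within $O(\eta n)$ of their Gaussian values. These are $lnC$ and $\frac n2\log(lP/\sigma^2)$. Since $H(\mathbf S)\le ln(C+\epsilon)$, we have $H(\mathbf S\mid\mathbf O)=O(\eta n)$. The formula for $H(S_l)$ follows.

Finally write $\hat S_l=\lambda(S_l+V)$ with $\lambda=1-\sigma^2/(lP)$. In the Gaussian model, $V$ is independent of $S_l$ and has variance $t=\sigma^2/\lambda\in[\sigma^2,1]$. By data processing, $\mathcal D(\hat S_l)$ and $\mathcal D(V\mid S_l)$ are $O(\eta n)$. So (3) gives
$$I(S_l;S_l+V)\ge\tfrac n2\log(lP/\sigma^2)-O(\eta n).$$
Lemma 1 replaces $V$ by $G_t$ at a cost $O(l\sqrt\eta\,n)$. As $t\ge\sigma^2$, the second claim follows. ∎

## V. A SET WHOSE LONG SUMS ARE DECODABLE

In this section and the next, divide all codewords by $\sigma$. The critical noise then has unit variance, and $\mathbb E|S_l|^2\le nl(1+P)$. Put
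$$\Delta=n\epsilon^{1/100}\log^4n,\qquad\rho=n^8,\qquad k=n^{17}.$$
For a finite set $T$, let $T^*$ be the $k$-fold Minkowski sum of $T-T$.

*Proposition 2:* There is a finite set $T$, contained in a ball of radius $\rho$, such that
$$\log|T|\ge n\log(\rho/\sqrt n)-O(\Delta),\qquad\log|T^*|\le n^2.$$
Moreover, every random vector $W$ on $T^*$, independent of $S$, satisfies $H(W+S\mid W+S+G)=O(\Delta)$.

The error in Proposition 1 grows too quickly with $l$ to give this directly. We use the sums and fibres of [11], which Raghavan [12] also used to obtain polynomial growth. The entropy power inequality lets us cancel the term $n/2$ at each step, so that only the excess accumulates.

### A. Entropy Rules

A *source* is a finitely supported random vector together with finite-valued side information. All entropies are conditioned on the side information of the sources involved. Distinct sources are independent, and primes denote independent copies.

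Let $V^+=V+V'$. Let $V^-$ be $V$ with $V+V'$, and the side information of $V'$, added to its side information. Define
$$s(U;V)=H(U+V)-H(U)=I(V;U+V),\qquad d(V)=s(V;V')-n/2,$$
$$\theta_t(V)=H(V)-h(V+G_t)+h(G)=H(V\mid V+G_t)-\tfrac n2\log t .$$
Thus $d$ is the excess doubling, and $\theta_t$ is a logarithmic density of points at noise level $t$. Note that $\theta_1\ge0$.

*Lemma 4:*

(a) $s(U+U_1;V)\le s(U;V)$ and $s(U;V+V_1)=s(U;V)+s(U+V;V_1)$.

(b) $s(U^+;V^+)+s(U^-;V^-)\le2s(U;V)$. In particular, $d(V^+)+d(V^-)\le2d(V)$.

(c) The difference $\theta_t(U+V)-\theta_t(U)$ lies in $[0,s(U;V)]$ and is nondecreasing in $t$. It is at least $s(U;V)-1$ if $t\ge\mathbb E|V|^2$.

(d) $\theta_t(V)$ does not increase when $t$ grows or side information is added. If $\mathbb E|V-c|^2\le r^2$ for a fixed $c$, then $\theta_t(V)\ge H(V)-\frac n2\log(t+r^2/n)$.

(e) $\theta_{2t}(V^+)\le\theta_t(V)+d(V)$ and $\theta_{t/2}(V^-)\ge\theta_t(V)-d(V)$.

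(f) Suppose $\theta_\tau(V)-\theta_{2\tau}(V)\le B$ for some $\tau\ge\max(1,\mathbb E|S|^2)$. Then
$$0\le\theta_1(V^+)-\theta_1(V)\le d(V)+B,\qquad s(V^-;S)\le s(V;S)+d(V)+B+1.$$

(g) Let $\widetilde V=\sum_{i=0}^jq^iV_i$, with independent copies $V_i$ of $V$ and $q\ge1$. Then
$$I(\widetilde V;\widetilde V+G)\ge I(V;V+G)+jn\log q-j\big(\theta_1(V)-\theta_{q^2}(V)\big).$$

Proof: Part (a) is data processing and telescoping. Part (b) is the fibring inequality of [11]. It follows from $2H(U)=H(U^+)+H(U^-)$ and
$$2H(U+V)=H(U^++V^+)+H(U+V\mid U^++V^+)\ge H(U^++V^+)+H(U^-+V^-).$$
The difference in (c) equals $s(U;V)-I(V;U+V+G_t)$, which gives all three claims. Part (d) follows from the two formulas for $\theta_t$ and the Gaussian maximum entropy bound.

For (e), put $A=V+G_t$. The entropy power inequality, averaged over the side information, gives $h(A+A')\ge h(A)+n/2$. This proves the first claim. Revealing $V+V'$ and the sum of the noises separately gives
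$$h(V^-+G_{t/2})\le h(A\mid A+A')\le h(A)-n/2.$$
This proves the second, since $H(V^-)=H(V)-n/2-d(V)$.

For (f), parts (c) and (e) give
$$0\le\theta_1(V^+)-\theta_1(V)\le\theta_{2\tau}(V^+)-\theta_{2\tau}(V)\le d(V)+B.$$
Similarly, (c)–(e) give
$$s(V^-;S)-1\le\theta_\tau(V^-+S)-\theta_\tau(V^-)\le\theta_\tau(V)+s(V;S)-\theta_{2\tau}(V)+d(V).$$

For (g), the monotonicity in (c) and scaling give
$$h(\widetilde V+q^{i+1}G)-h(\widetilde V+q^iG)\le\theta_1(V)-\theta_{q^2}(V).$$
Sum over $0\le i<j$, and use $h(\widetilde V+q^jG)\ge h(V+G)+jn\log q$. ∎

### B. Creating Many Scales

Put $w=\lceil40\log n\rceil$, $M=110w^2$ and $m=100M$. The next lemma uses sums of dilates, in the spirit of [19].

*Lemma 5:* There are sources $U,V$ and a number $B$, with $1\le B=O(\Delta/M)$, such that each of
$$d(U),\quad d(V),\quad s(U;V),\quad s(U;S),\quad\theta_1(U),\quad-\theta_{2^{3m}}(V)$$
is at most $B$. Moreover $H(U)=O(n\log^3n)$.

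Proof: Let $q$ be the largest even integer not exceeding $\epsilon^{-1/100}$. For $l\le q^7$, the errors in Proposition 1 are $O(n/q^4)$. For even $l,l'$ with $l+l'\le q^7$, it follows that
$$s(S_l;S_{l'})=O(nl'/l+n/q^4).$$

Fix an even $l\in[q^3,2q^4]$. Let $R_1,\dots,R_q$ be independent copies of $S_{q^6}$. The vectors $R_i+S_l$ are independent given $S_l$, and they sum to $S_{q^7}+qS_l$. Hence
$$s(S_{q^7};qS_l)\le q\,s(S_{q^6};S_l)=O(n/q).$$
By (a) and (c),
$$\theta_1(S_l+qS_l')\le\theta_1(S_{q^7})+s(S_{q^7};S_l)+s(S_{q^7};qS_l')=O(n/q).$$
Part (d) and Proposition 1 now give $s(S_l;qS_l')\le n\log q+O(n/q)$. They also give $\theta_{q^2}(S_l)\ge-O(n/q)$.

Form $\widetilde S_l$ as in (g), with $j=2m$. By (a), each new term adds at most $s(S_l;qS_l')$ to the entropy. Part (g) gives a matching lower bound on $I(\widetilde S_l;\widetilde S_l+G)$. Thus
$$H(\widetilde S_l)=\tfrac n2\log\big(q^{2j}l(1+P)\big)+O(jn/q),\qquad\theta_1(\widetilde S_l)=O(jn/q).\tag{6}$$
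By (d), also $\theta_{q^{2j}}(\widetilde S_l)\ge-O(jn/q)$.

Take $U=\widetilde S_{q^4}$ and $V=\widetilde S_{q^3}$. An independent sum $\widetilde S_l+\widetilde S_{l'}$ has the law of $\widetilde S_{l+l'}$, so (6) bounds $d(U)$, $d(V)$ and $s(U;V)$ by $O(jn/q)$. Finally, $s(U;S)\le s(S_{q^4};S_2)=O(n/q)$, $q^{2j}\ge2^{3m}$, and $jn/q=O(\Delta/M)$. ∎

### C. Making One Source Almost Invariant

*Lemma 6:* There are sources $U,V$ with $s(U;V)\le n^{-39}$ and $H(U)\le n^2/3$, such that $\theta_1(U)$, $s(U;S)$ and $-\theta_{2^{2m}}(V)$ are at most $O(\Delta)$.

Proof: Write $s=s(U;V)$. For $0\le i\le M$, call a pair *admissible at step $i$* if $s\le46B$ and
$$\theta_1(U),\quad s(U;S),\quad-\theta_{2^{3m-i}}(V)\ \le\ 30(i+1)B.$$
The pair of Lemma 5 is admissible at step 0.

By (c), $\theta_t(V)\le\theta_t(U)+s$ for all $t$. So each source of an admissible pair satisfies
$$\theta_1-\theta_{2^{2m}}\le60(M+1)B+46B\le mB.$$
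By pigeonhole, each has a scale $\tau\in[2^m,2^{2m})$ at which (f) applies. In particular, $d(U),d(V)\ge-B$. Define
$$\alpha=2B+d(U)+s\ge B+s,\qquad\beta=2B+d(V)\ge B,\qquad\Phi=s(\alpha\beta)^w .$$
Initially $\Phi\le\Phi_0:=B(12B^2)^w$.

Suppose a pair is admissible at step $i<M$, with $\Phi\le\Phi_0$ and $s>2^{-w}B$. Then $\alpha\beta\le24B^2$, so
$$d(U)+s\le22B,\qquad d(V)\le22B,\qquad s\le23B.$$
Consider the three successors
$$(U^+,V^+),\qquad(U^-,V^-),\qquad(U^++V',V),$$
and mark their parameters by $+$, $-$ and $\circ$. All three are admissible at step $i+1$:

- By (a) and (b), $s$ at most doubles.
- By (c), (d) and (f), $\theta_1(U)$ grows by at most $d(U)+B+s\le23B$.
- By (a) and (f), $s(U;S)$ grows by at most $23B+1$.
- By (c)–(e), the new $\theta_{t/2}(V)$ is at least the old $\theta_t(V)$ minus $22B$.

We claim that one successor has potential at most $e^{-1/(32w)}\Phi$. Write $s^+=(1+z)s$ and $\alpha^+=(1+x)\alpha$. By (b), we have $s^-\le(1-z)s$, $\alpha^-\le(1-x)\alpha$ and $\beta^+\beta^-\le\beta^2$. Hence
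$$\Phi^+\Phi^-\le(1-z^2)(1-x^2)^w\Phi^2 .$$
This proves the claim if $z\ge1/4$ or $x\ge1/(4w)$.

Otherwise we use the third successor. By (a),
$$s^+=s(U^+;V')+s^\circ\ge2s^\circ,\qquad d(U^++V')\le d(U^+)+s^\circ .$$
Thus $\alpha^\circ\le\alpha^+$, while $\beta^\circ=\beta$. Therefore
$$\Phi^\circ\le\tfrac12(1+z)(1+x)^w\Phi\le\tfrac58e^{1/4}\Phi<0.81\,\Phi,$$
and the claim holds again.

Iterate while $s>2^{-w}B$. After $M$ steps we would have $\Phi<24^{-w}\Phi_0=2^{-w}B^{2w+1}$, which forces $s<2^{-w}B$. So the process stops within $M$ steps. Since $B\le n$, the final pair has $s\le n^{-39}$. Each step raises $H(U)$ by at most $n/2+22B$, and $MB=O(\Delta)$. ∎

### D. Proof of Proposition 2

Take $U,V$ from Lemma 6. Let $\mu_x$ be the joint law of $U+x$ and the side information of $U$. The quantity $s=s(U;V)$ is the mean divergence of $\mu_V$ from its average given the side information of $V$. This divergence is at most $2s$ on an event of probability at least $1/2$.

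Add the indicator of that event to the side information of $V$. This lowers each $\theta_t(V)$ by at most one. Let $V_\omega$ be $V$ conditioned on a value $\omega$ of the enlarged side information.

Put $t=\rho^2/(n+n^{2/3})\le2^{2m}$. Since $\theta_1(V)\le\theta_1(U)+s$, the nonnegative variable $\theta_1(V_\omega)-\theta_t(V_\omega)$ has mean $O(\Delta)$. So some $\omega$ in the event has $\theta_t(V_\omega)\ge-O(\Delta)$. Let $T_0$ be the support of this $V_\omega$.

The function $x\mapsto\|\mu_x-\mu_0\|_{\rm TV}$ is subadditive. By Pinsker's inequality, it is at most $2\sqrt s$ on $T_0-T_0$. Hence it is at most $2k\sqrt s\le n^{-2}$ on $T_0^*$.

Let $W$ take values in $T_0^*$. We can couple $U+W$ and its side information to a $\mu_0$-distributed variable independent of $W$, with failure probability at most $n^{-2}$. Therefore
$$s(U;W)\le1+n^{-2}\log|T_0^*|.$$
For uniform $W$ we have $\log|T_0^*|\le H(U)+s(U;W)$, and so $\log|T_0^*|\le n^2$. Thus $s(U;W)\le2$ for every $W$ on $T_0^*$. By (a) and (c),
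$$\theta_1(W+S)\le\theta_1(U)+s(U;W)+s(U;S)=O(\Delta).$$

Finally, $H(V_\omega\mid V_\omega+G_t)\ge\frac n2\log t-O(\Delta)$. The event $|G_t|>\rho$ has probability $e^{-\Omega(n^{1/3})}$, and $\log|T_0|\le n^2$. So some ball of radius $\rho$ contains a subset $T\subset T_0$ with $\log|T|\ge\frac n2\log t-O(\Delta)$. Since $\Delta\ge n^{2/3}$, this is the required size. ∎

## VI. CONSTRUCTION OF THE LATTICE

We now prove Theorem 1. Translate $T$ so that $0\in T$, and put
$$\nu=n^6,\qquad L=n^{15},\qquad\Delta'=\Delta\log n.$$
By Proposition 2 and (c), every $W$ on $T^*$ has $\theta_1(W)=O(\Delta)$. By (d), any subset of $T^*$ lying in a ball of radius $R$ has logarithmic size at most
$$\tfrac n2\log(1+R^2/n)+O(\Delta).\tag{7}$$

Let $V$ be uniform on $T$. Part (d) gives $\theta_{\nu^2}(V)\ge-O(\Delta)$. Then (c) and (d) give
$$s(V;S)\le\theta_1(V+S)-\theta_{\nu^2}(V)+1=O(\Delta).\tag{8}$$
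Let $T_1=\{x+\nu x':x,x'\in T\}$. It lies in a ball of radius $(\nu+1)\rho$. Part (g), with $j=1$, gives
$$\log|T_1|\ge n\log(\nu\rho/\sqrt n)-O(\Delta).\tag{9}$$

We first lift $T$ to a lattice in another space, and then remove the unwanted directions. Dissociated sets and the removal of short relations are standard tools of Freiman theory [20].

### A. Lifting

Take a maximal subset $\{x_1,\dots,x_g\}$ of $T$ whose subset sums are distinct. Since $\log|T^*|\le n^2$, we have $g\le n^2$. By maximality, each point of $T$ is a combination of the $x_i$ with coefficients in $\{0,\pm1\}$. Define $A:\mathbb R^g\to\mathbb R^n$ by $Ae_i=x_i$. Then $\|A\|\le2n^9$.

Start with the subspace $F=\{0\}$. As long as some $z\in\mathbb Z^g\cap\ker A$ has $0<\operatorname{dist}(z,F)\le L$, adjoin $z$ to $F$. At the end let $E=F^\perp$, and let $\Gamma$ be the orthogonal projection of $\mathbb Z^g$ onto $E$. Since $F$ is rational, $\Gamma$ is a full-rank lattice in $E$. It has three properties:

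1. Its covering radius is at most $n$, and $T\subset A(\Gamma\cap\mathcal B(n))$.
2. $A$ is injective on $\Gamma\cap\mathcal B(L/2)$.
3. $A(\Gamma\cap\mathcal B(L))\subset T^*$.

The first is inherited from $\mathbb Z^g$, and the second is the stopping rule. For the third, note that the adjoined vectors have Gram–Schmidt lengths at most $L$. So each $y\in\Gamma\cap\mathcal B(L)$ has an integer preimage of length at most $L+L\sqrt g/2\le nL$. That preimage has $\ell_1$ norm at most $n^2L=k$.

### B. Few Directions Are Contracted

Let $E_0$ be spanned by the eigenvectors of the form $|Ay|^2$ on $E$ with eigenvalue at most one. Let $r=\dim E_0$, and take an orthonormal basis $f_1,\dots,f_r$ of $E_0$. Choose $u_i\in\Gamma$ within distance $n$ of $5\nu nf_i$.

Lift each point of $T_1$ to $\Gamma\cap\mathcal B(2\nu n)$, and add all subset sums of the $u_i$. Two different subset sums are at least $5\nu n-n^3>4\nu n$ apart. We obtain $2^r|T_1|$ distinct points of $\Gamma\cap\mathcal B(L/2)$, hence as many distinct images in $T^*$.

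Each subset sum has an image of length at most $5\nu n^2+\|A\|n^3\le\nu\rho/n$. So all the images lie in a ball of radius $\nu\rho(1+2/n)$. Comparing (7) with (9) gives
$$r=O(\Delta).\tag{10}$$

### C. Few Directions Are Very Dense

Put $\tau=n^{-11}$. Choose $b_1,b_2,\dots\in\Gamma$ in turn, so that the Gram–Schmidt vector $\bar b_i$ is a shortest nonzero vector in the projection of $\Gamma$ orthogonal to $b_1,\dots,b_{i-1}$. Continue as long as $|\bar b_i|\le\tau$.

The resulting vectors $b_1,\dots,b_{r_0}$ span a space $F_0$ and form a basis of $\Gamma\cap F_0$. After size reduction, $|b_i|\le n\tau$. So their matrix has norm at most one.

Consider the box with a corner at the origin and sides of length $2\tau$ along the $\bar b_i$. Choosing coefficients from last to first shows that it contains at least $\prod_i\lfloor2\tau/|\bar b_i|\rfloor$ points of $\Gamma$. Their images are distinct points of $T^*\cap\mathcal B(1)$. Each factor is at least $\max(2,\tau/|\bar b_i|)$, so (7) gives
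$$r_0=O(\Delta),\qquad\sum_i\log\frac1{|\bar b_i|}=O(\Delta').\tag{11}$$

### D. Cutting

We use Banaszczyk's transference theorem [21]: in dimension $D$, the minimum distance of a lattice times the covering radius of its dual is at most $D/2$. Write $\Gamma^\vee$ for the dual lattice, and take orthogonal complements within $E$.

The projection of $\Gamma$ onto $F_0^\perp$ has minimum distance greater than $\tau$. Its dual $\Gamma^\vee\cap F_0^\perp$ therefore has covering radius at most $n^{13}$. Also, $\Gamma^\vee$ projects onto $(\Gamma\cap F_0)^\vee$. So every vector of $E$ whose $F_0$-component lies in $(\Gamma\cap F_0)^\vee$ is within $n^{13}$ of $\Gamma^\vee$.

Let $E_1=E_0+F_0$. Its dimension $r_1$ is $O(\Delta)$ by (10) and (11). Take the basis of $F_0$ dual to $(b_i)$, extend it by an orthonormal basis of $E_1\cap F_0^\perp$, and multiply all these vectors by $n^{15}$. Call the results $z_1,\dots,z_{r_1}$. Their matrix has all singular values at least $n^{15}$.

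Choose $z_i'\in\Gamma^\vee$ within $n^{13}$ of $z_i$, and let $F_1$ be their span. The linear map $z_i\mapsto z_i'$ differs from the identity on $E_1$ by at most $1/n$ in norm. This has two consequences.

First, by (11), the $z_i'$ span a parallelepiped of volume at most
$$(2n^{15})^{r_1}\prod_i|\bar b_i|^{-1}=2^{O(\Delta')}.$$
The projection of $\Gamma$ onto $F_1$ is dual to $\Gamma^\vee\cap F_1$, so its covolume is at least $2^{-O(\Delta')}$. Its covering radius is at most $n$. Comparing volumes, it has at most $(4n)^{r_1}2^{O(\Delta')}=2^{O(\Delta')}$ points in $\mathcal B(n)$. Hence $T$ meets at most $2^{O(\Delta')}$ cosets of
$$\Lambda_0=A(\Gamma\cap F_1^\perp).$$

Second, each $y\in F_1^\perp$ has a component of length at most $|y|/n$ in $E_1$, and hence in $E_0$. By the definition of $E_0$, $|Ay|\ge|y|/2$. So $\Lambda_0$ is discrete. By property 3,
$$\Lambda_0\cap\mathcal B(L/2)\subset T^*.\tag{12}$$

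### E. Verification

Let $\Lambda_1$ be generated by $\Lambda_0\cap\mathcal B(2\rho)$, and let $n'$ be its rank. Since $T$ has diameter at most $2\rho$, it meets at most $2^{O(\Delta')}$ cosets of $\Lambda_1$.

Apply the proof of (7), in $n'$ dimensions, to the largest of these intersections. This gives
$$n\log(\rho/\sqrt n)-O(\Delta')\le\tfrac{n'}2\log(1+\rho^2/n')\le n'\log(\rho/\sqrt n)+(n-n')+1.$$
Hence $(n-n')\log n=O(\Delta')$. Let $\Lambda$ be the orthogonal sum of $\Lambda_1$ and a copy of $\mathbb Z^{n-n'}$. Its covering radius $\mu$ is at most $\sqrt n\rho$.

*Cosets.* By (8),
$$H(S\bmod\Lambda)\le I(S;V+S,\,V\bmod\Lambda)\le s(V;S)+H(V\bmod\Lambda)=O(\Delta').$$
By independence, $H(X_i\bmod\Lambda)\le H(S\bmod\Lambda)$.

*Covolume.* Recall that
$$\log\operatorname{vol}\mathcal B(R)=n\log(R/\sqrt n)+h(G)-O(\log n).$$
The set $T_1$ meets at most $2^{O(\Delta')}$ cosets of $\Lambda$. Each contains at most $\operatorname{vol}\mathcal B((\nu+1)\rho+\mu)/\operatorname{covol}\Lambda$ points of $T_1$. So (9) gives
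$$\log\operatorname{covol}\Lambda\le h(G)+O(\Delta').$$

*Decodability.* Let $W$ be uniform on $\Lambda\cap\mathcal B(\nu\rho)$. Its $\mathbb Z^{n-n'}$-component has entropy $O(\Delta')$, and its $\Lambda_1$-component lies in $T^*$ by (12). Thus $\theta_1(W)=O(\Delta')$.

Let $W_0$ be the lattice point nearest to $W+G$, so that $|W_0|\le\nu\rho+2|G|$. Add to $W_0$ an independent uniform point of the Voronoi cell. The maximum entropy bound gives
$$H(W_0)+\log\operatorname{covol}\Lambda\le h(G)+n\log\frac{\nu\rho+2\sqrt n+\mu}{\sqrt n}.$$
Also $H(W)+\log\operatorname{covol}\Lambda\ge\log\operatorname{vol}\mathcal B(\nu\rho-\mu)$. Hence $H(W_0)\le H(W)+O(\log n)$. Since $h(W+G)\le H(W_0)+h(G\bmod\Lambda)$, we obtain
$$h(G\bmod\Lambda)\ge h(G)-\theta_1(W)-O(\log n)\ge h(G)-O(\Delta').$$

The middle inequality in (2) holds for every lattice. Multiplying by $\sigma$ undoes the normalization. Since $\Delta'=n\epsilon^{1/100}\log^5n$, Theorem 1 is proved. ∎

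## VII. THE SUFFICIENCY OF LATTICE STRUCTURE

*Proof of Theorem 2:* We return to the original scale. Put $\lambda=1-\sigma^2/(2P)$ and $t=\sigma^2/\lambda$, and let $V=S-\lambda(S+G_t)$. The pair $(S+G_t,\ S\bmod\Lambda)$ determines $V\bmod\Lambda$. Also $\frac12\log(1+2P/t)=C+\frac12$. Hence
$$H(S)\le n(C+\tfrac12)+2\delta n+H(V\mid V\bmod\Lambda).\tag{13}$$
Up to scaling, $V$ is $S$ plus Gaussian noise of variance $(2P+1)^2t\ge2$. So its divergence from the law of $\sigma G$ is at most $2\epsilon n$.

Define
$$\psi(x)=\log\sum_{y\in\Lambda}\exp\Big(-\frac{|x+y|^2-|x|^2}{2\sigma^2}\Big).$$
On each coset, $2^{-\psi}$ is the conditional law of $\sigma G$. Thus $H(V\mid V\bmod\Lambda)\le\mathbb E\psi(V)$, while $\mathbb E\psi(\sigma G)\le\delta n$ by (2).

The function $\psi$ is convex and nonnegative, and Jensen's inequality gives $\psi(0)\le\delta n$. By Poisson summation, the Gaussian mass of a coset is largest at the zero coset. So $\psi(x)\le\psi(0)+O(|x|^2)$, and convexity gives $|\nabla\psi(x)|=O(\sqrt n+|x|)$.

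The coupling of Lemma 1 now yields $\mathbb E\psi(V)\le\delta n+O(\sqrt\epsilon\,n)$. Substitute this in (13) and subtract $H(X_2)\ge n(C-\epsilon)$. ∎

**A Note on Existence:** The usual averaging argument gives pairs that meet the hypotheses of Theorem 1 with $\epsilon=O(\eta)$, where $\eta=n^{-1/3}$. We only outline it, since no proof above uses it. Take a random lattice of covolume $2^{-n(C-\eta)}\operatorname{vol}\mathcal B(\sqrt{nP})$, and intersect two random cosets with the power ball. With probability $1-O(\eta)$, the linear estimation error has squared length at most $n\sigma^2(1+\eta)$, and the sum has squared length at most $2nP(1+\eta)$. By Siegel's mean value theorem [22], the first ball contains $2^{-\Omega(\eta n)}$ competing codewords on average. The second contains $2^{n(C+1/2+O(\eta))}$ possible sums.

## VIII. CONCLUSIONS

For $P>3$ and negligible gaps, half-bit secrecy at capacity against a noiseless eavesdropper is equivalent to lattice structure in the sense of Definition 2. At this operating point, the need for structure suggested in [1] holds for all deterministic codes. Some allowance for extra cosets is unavoidable: splitting a codebook into $2^{o(n)}$ parts and shifting each slightly changes the leakage by only $o(1)$.

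Three restrictions remain. Theorem 1 gives no $o(n)$ bound unless $\epsilon=o(\log^{-500}n)$; we have not optimized the exponent, and we do not know whether the logarithms can be removed. The proof needs $P>3$, to make the matrix $J$ positive definite. It also uses exact sums of decodable codewords, so it does not cover an eavesdropper with a fixed positive noise level, or encoders that add undecodable noise.
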